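\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[skip=6pt]{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumption}{Assumption}

\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{X^{\alpha,\beta}}
\newcommand{\K}{\overline{R}}
\newcommand{\as}[1]{\textup{(\textbf{#1})}}

\title{Improving Paths in Weighted Hypergraphic Networks:\\
Chaos and Accessibility of Full Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the weighted network games of Castera, Fixary and Laraki (2026), agents divide a budget among the coalitions they belong to. Full stability rules out profitable deviations in which a coalition strengthens its link while its members weaken others. In this paper, we ask where sequences of such deviations can lead. For payoffs that are continuous and strictly increasing in an agent's own links, we obtain two main results. First, they can lead anywhere: without externalities, on any connected graph other than a star, every nonzero feasible network is reached in finitely many steps from every interior one. Second, some finite sequence leads from any feasible network to a fully stable one in two settings. One is that of jointly quasiconcave payoffs without externalities, on any graph, or on any hypergraph in which agents may also spend their budget alone. The other is that of linear payoffs with positive externalities, on any hypergraph. Neither substitutability nor two-sidedness is required. We also give two counter-examples. Full stability can be out of reach for non-linear payoffs with positive externalities. It can also be out of reach in hypergraphic fractional matching if, as is customary in matching theory, agents give up only what their budget forces them to.
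\end{abstract}

\section{Introduction}

This paper studies the \emph{dynamics} behind full stability, the solution concept by which Castera, Fixary and Laraki \cite{CFL} connect weighted network formation with fractional matching.

In their model, each edge of a hypergraph carries a weight, and each agent has a budget for the total weight of their edges. A coalition deviates by raising its own weight while its members lower other weights, provided that all of its members gain. The two non-existence examples of \cite{CFL} are explained there by cycles of such deviations. This raises a question about the deviation relation itself. Starting from a given network, which networks can the agents reach, and is a fully stable one among them?

The question is not settled by existence. A fully stable network that cannot be reached is a doubtful prediction for a decentralized market. Nor is it settled by the literature on paths to stable matchings, because the deviations of \cite{CFL} have a feature that is absent there: the members of a coalition may give up more than their budgets require, as long as they still gain. We show that this feature governs the dynamics. It creates cycles everywhere, even in the simplest games, and it also provides a way out of them.

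\subsection{Contributions}

Unless stated otherwise, payoffs are continuous and strictly increasing in an agent's own weights, so that relationships are limited by budgets and capacities only.

The first contribution is a chaos theorem (Theorem~\ref{thm:chaos}). Suppose that there are no externalities and that the graph is connected and is not a star. Then every nonzero feasible network can be reached, exactly and in finitely many steps, from every interior network. No concavity, smoothness or genericity is needed. The result extends to connected hypergraphs that contain a certain configuration of three edges. Thus cycles of deviations say nothing about the existence of a fully stable network.

The second contribution is an accessibility theorem (Theorem~\ref{thm:access}): from every feasible network, some finite sequence of deviations ends at a fully stable network. It holds for jointly quasiconcave payoffs without externalities, whatever their complementarities, on all graphs and on all hypergraphs that contain the singleton coalitions. It also holds for linear payoffs with positive externalities on all hypergraphs. Corollary~\ref{cor:peaks} extends it to two classes of non-monotone payoffs.

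Two counter-examples mark the limits of this result. Theorem~\ref{thm:frugal} exhibits a hypergraphic fractional matching problem in which full stability cannot even be approached if agents only drop their worst edges, and only when their budget binds. Hence deviations that waste resources can be indispensable for reaching stability. Theorem~\ref{thm:pe} shows that non-linear payoffs and positive externalities cannot be allowed together. Figure~\ref{fig:table} summarizes the picture.

\begin{figure}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
payoffs & hypergraphs satisfying (O) & all hypergraphs\\
\hline
L, PE & yes (Theorem~\ref{thm:access}) & yes (Theorem~\ref{thm:access})\\
JQ, NE & yes (Theorem~\ref{thm:access}) & open\\
JQ, PE & no (Theorem~\ref{thm:pe}) & no (Theorem~\ref{thm:pe})\\
\hline
\end{tabular}
\caption{Can a fully stable network always be reached? One exists in every cell. All payoffs are continuous and strictly increasing in own weights. L = linear, JQ = jointly quasiconcave in own weights, NE = no externalities, PE = positive externalities. Condition (O) holds for graphs and for hypergraphs containing all singletons.}
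\label{fig:table}
\end{figure}

\subsection{Literature on Network Formation and Improving Paths}

Jackson and Watts \cite{JW} introduced improving paths and closed cycles for unweighted networks. Demuynck, Herings, Saulle and Seel \cite{DHSS} extended these ideas to infinite state spaces with the myopic stable set. For weighted networks, Bich and Morhaim \cite{BM} proved the existence of pairwise stable networks. Budgets and hypergraphs were added in \cite{CFL}, and trembling-hand refinements in \cite{FCL}. The algorithm of \cite{CFL} for full stability starts from the empty network and requires a bipartite graph with separable concave payoffs.

The name of our first theorem refers to the results of McKelvey \cite{McK} and Schofield \cite{Sch} on spatial voting, where sequences of majority votes can lead almost anywhere. From Schofield we borrow the idea of studying the cone of improving directions and its dual.

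\subsection{Literature on Matching Theory}

Roth and Vande Vate \cite{RVV} proved that a stable marriage can be reached from any matching by satisfying blocking pairs. Their result has been extended to roommate problems that have a stable matching \cite{DMX}, and to two-sided many-to-many markets under substitutability assumptions \cite{KU,MPR}. Related dynamics for half-matchings are studied in \cite{BCF}. With couples, whose preferences involve complementarities, a stable matching may exist and yet be unreachable \cite{KK}. Our proof shares with \cite{RVV} the idea of stabilizing a growing part of the market.

Two papers are especially close to this one. Cseh and Skutella \cite{CS} construct paths to stable fractional allocations in bipartite graphs with ordinal preferences. Rudov \cite{Rud} characterizes the marriage markets in which every unstable matching can lead to every stable one. Our results cover non-bipartite graphs, hypergraphs and complementarities, and the chaos theorem reaches all nonzero networks, stable or not. They do not imply the results of \cite{CS,Rud}, which use a narrower class of deviations. By Theorem~\ref{thm:frugal}, that narrower class does not suffice on hypergraphs.

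\subsection{Outline}

Section~\ref{sec:model} recalls the model and states three elementary lemmas. Section~\ref{sec:chaos} proves the chaos theorem. Section~\ref{sec:counter} defines accessibility and gives the counter-examples, and Section~\ref{sec:access} gives the positive results. Section~\ref{sec:disc} lists open questions. Proofs that are omitted or sketched in the text are given in full in the appendix.

\section{Reminders on Constrained Network Games}\label{sec:model}

A \emph{network game} $\Gamma=(\N,\E,u,\alpha,\beta)$ consists of a finite set $\N$ of agents, a set $\E$ of nonempty subsets of $\N$ called \emph{edges}, capacities $\alpha_C\in(0,1]$, budgets $\beta_i\in(0,+\infty]$, and payoff functions $u_i:\prod_{C\in\E}[0,\alpha_C]\to\mathbb{R}$. From now on, a \emph{network} is an element of the feasible set
\[
\X=\Big\{x\in\prod_{C\in\E}[0,\alpha_C]:\ \sum_{C\ni i}x_C\le\beta_i\text{ for all }i\in\N\Big\}.
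\]
We write $x=(x^i,x^{-i})$, where $x^i$ lists the weights of the edges containing $i$, and we write $e_C$ for the unit vector of $C$. The \emph{load} of $i$ is $\sum_{C\ni i}x_C$, and $i$ is \emph{saturated} if it equals $\beta_i$. Two edges \emph{meet} if they share an agent. A set of edges is \emph{connected} if it is connected for this relation. The \emph{support} of $x$ is the set of edges of positive weight.

\begin{definition}[Deviation]
Let $x,y\in\X$. We call $x\to y$ a \emph{deviation} in either of the following cases.
\begin{enumerate}
\item For some agent $i$, we have $y^i\le x^i$, $y^{-i}=x^{-i}$ and $u_i(y)>u_i(x)$.
\item For some edge $C$, we have $y_C\ge x_C$, $y_D\le x_D$ for every other edge $D$ meeting $C$, $y_D=x_D$ for every edge $D$ disjoint from $C$, and $u_i(y)>u_i(x)$ for every $i\in C$. This is a \emph{$C$-deviation}.
\end{enumerate}
A network is \emph{fully stable} if there is no deviation from it.
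\end{definition}

This is Definition~4.1 of \cite{CFL}, with the understanding that deviations respect capacities.

\begin{definition}[Improving path]
An \emph{improving path} is a finite sequence of consecutive deviations. We denote by $R(x)$ the set of networks reached by an improving path from $x$, including $x$ itself, and by $\K(x)$ its closure.
\end{definition}

We keep four labels from \cite{CFL}. A game is \emph{continuous} \as{C0} or \emph{linear} \as{L} if every $u_i$ is. It has \emph{no externalities} \as{NE} if every $u_i$ is independent of $x^{-i}$, and \emph{positive externalities} \as{PE} if every $u_i$ is non-decreasing in $x^{-i}$. Thus \as{NE} implies \as{PE}. We add three assumptions.

\begin{assumption}[\textbf{M}]
Every $u_i$ is strictly increasing in $x_C$ for every edge $C\ni i$.
\end{assumption}

\begin{assumption}[\textbf{JQ}]
Every $u_i(\cdot,x^{-i})$ is quasiconcave, jointly in the weights $x^i$.
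\end{assumption}

\begin{assumption}[\textbf{O}]
For every agent $i$, either $\{i\}\in\E$, or any two distinct edges containing $i$ intersect exactly in $\{i\}$.
\end{assumption}

Assumption \as{O} holds for graphs, and more generally when distinct edges share at most one agent. It also holds for any hypergraph in which each agent has the outside option of spending time alone.

Under \as{M} and \as{PE}, every deviation is a $C$-deviation with $y_C>x_C$. Moreover, raising one edge at a time shows that, for $x,y\in\X$,
\begin{equation}\label{eq:up}
x\le y\ \Longrightarrow\ y\in R(x).
\end{equation}
An edge $C$ is \emph{loose} at $x$ if $0<x_C<\alpha_C$ and no member of $C$ is saturated. Let $L(x)$ be the set of loose edges. A loose edge $C$ always admits a $C$-deviation, namely a small raise. The network $x$ is \emph{interior} if $L(x)=\E$. The interior networks form a convex set, which is open in $\mathbb{R}^\E$ and dense in $\X$.

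The next three lemmas are proved in Appendix~\ref{app:lemmas}. Open sets and neighborhoods are relative to $\X$.

\begin{lemma}[Openness]\label{lem:open}
Assume \as{C0}, \as{M} and \as{PE}.
\begin{enumerate}
\item The set of networks that admit a $C$-deviation is open.
\item If $\K(x)$ meets an open set $U$, then $R(x')$ meets $U$ for all $x'$ close to $x$.
\item If $y\in\K(x)$, then $\K(y)\subseteq\K(x)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Spreading]\label{lem:spread}
Assume \as{C0}, \as{M} and \as{PE}. If $x$ admits a $C$-deviation, then it admits a $C$-deviation $x\to y$ such that $L(y)$ contains $L(x)$, the edge $C$, and every edge of the support of $x$ that meets $C$.
\end{lemma}

\begin{lemma}[Landing]\label{lem:land}
Assume \as{C0}, \as{M} and \as{PE}, and let $\E$ be connected. If $z\in\X\setminus\{0\}$ and $\lambda z\in\K(x)$ for some $\lambda\in(0,1)$, then $z\in R(x)$.
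\end{lemma}

\section{A Chaos Theorem for Weighted Networks}\label{sec:chaos}

Consider the path with edges $\{1,2\},\{2,3\},\{3,4\}$, unit budgets and unit capacities, in which each agent's payoff is their load. The following is an improving path:
\[
(0.30,\,0.30,\,0.30)\longrightarrow_{\{2,3\}}(0.21,\,0.40,\,0.21)\longrightarrow_{\{1,2\}}(0.31,\,0.31,\,0.21).
\]
Agent 2 has shifted some weight back and forth. In between, agent 3 has used the gain to reduce the third edge, and that reduction is essentially all that remains. The next definition isolates the configuration at work.

\begin{definition}[Lever, star]
A \emph{lever} is a triple of edges $(D,C,B)$ such that $D\cap C$ consists of a single agent $i$, the edge $B$ meets $C$, and $i\notin B$. The hypergraph is a \emph{star} if some agent, its center, belongs to every edge and no other agent belongs to two edges.
\end{definition}

\begin{lemma}\label{lem:lever}
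If $\E$ is connected and satisfies \as{O}, then it is a star or it contains a lever.
\end{lemma}

\begin{proof}
Suppose that some agent $i$ belongs to every edge. For $j\neq i$ we have $\{j\}\notin\E$, so two edges containing $j$ would intersect exactly in $\{j\}$. This is impossible, and $\E$ is a star.

Otherwise there are at least two edges, so by connectedness some agent $i$ belongs to two edges. Since $i$ misses some edge, connectedness also gives an edge $C\ni i$ that meets an edge $B\not\ni i$. Take $D=\{i\}$ if this is an edge, and otherwise let $D$ be any edge of $i$ other than $C$.
\end{proof}

\begin{theorem}\label{thm:chaos}
Let $\Gamma$ be a network game satisfying \as{C0}, \as{M} and \as{NE}, such that $\E$ is connected and contains a lever. Then
\[
R(x)=\X\setminus\{0\}
\]
for every interior network $x$. The same holds for every network $x$ that is not fully stable and whose support is connected and meets every edge.
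\end{theorem}

\begin{proof}
Call an edge $F$ \emph{reducible} if for every interior $x$ there is $\delta>0$ with $x-\delta e_F\in\K(x)$. By \eqref{eq:up} and Lemma~\ref{lem:open}(3), every smaller $\delta$ then works as well.

\emph{Step 1. If $(D,C,B)$ is a lever, then $B$ is reducible.} Let $D\cap C=\{i\}$ and let $x$ be interior. By \as{C0} and \as{M}, there are arbitrarily small $s,t>0$ with $u_i(x+se_C-te_D)=u_i(x)$. The other members of $C$ are not in $D$, so they strictly prefer this network to $x$. For small $\delta>0$, they also strictly prefer the interior network
\[
y=x+se_C-te_D-\delta e_B
\]
to $x$. Since $i\notin B$, we have $u_i(y)=u_i(x)$. Hence $x\to y+\varepsilon e_C$ is a $C$-deviation for all small $\varepsilon>0$, and $y\in\K(x)$.

Now let $w=y+te_D-se_C=x-\delta e_B$. Agent $i$ is indifferent between $y$ and $w$. The other members of $D$ are not in $C$, so they strictly prefer $w$. Hence $y\to w+\varepsilon e_D$ is a $D$-deviation for all small $\varepsilon>0$, and $w\in\K(y)\subseteq\K(x)$.

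\emph{Step 2. Every edge is reducible.} Let $F$ be reducible and let $F'\ne F$ meet $F$. Given $\delta$, the move from $x-\delta e_F$ to $x-\delta'e_{F'}$ is an $F$-deviation for small $\delta'>0$. So $F'$ is reducible, and the claim follows by connectedness.

\emph{Step 3. Interior starting points.} Let $x$ be interior. Reducing the edges one after another by small amounts, we find $c>0$ such that $\K(x)$ meets the open set
\[
U=\{w\in\X: w_F<x_F-c\text{ for all }F\in\E\}.
\]
Let $x'$ and $x''$ be close to $x$. By Lemma~\ref{lem:open}(2), $R(x')$ contains a point of $U$. This point is below $x''$, so $x''\in R(x')$ by \eqref{eq:up}.

Mutual reachability is therefore an equivalence relation with open classes on the convex set of interior networks. It has a single class, and so $\K(x)=\X$. By Lemma~\ref{lem:land}, $R(x)$ contains every nonzero network. It does not contain $0$, because every deviation strictly raises some weight.

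\emph{Step 4. Other starting points.} Let $x$ admit a $C$-deviation, and let its support $S$ be connected and meet every edge. Lemma~\ref{lem:spread} makes $C$ and some edge of $S$ loose, and it keeps all the edges of $S$ positive. Applying it repeatedly to the loose edges of $S$, we reach a network whose support is $S\cup\{C\}$ and consists of loose edges. No agent is then saturated. Raising the remaining edges slightly gives an interior network, and Step 3 applies.
\end{proof}

On a star, the payoff of the center increases along every improving path, so there are no cycles at all. By Lemma~\ref{lem:lever}, stars are thus the only connected hypergraphs satisfying \as{O} on which the conclusion fails. On all the others, every neighborhood of a fully stable network contains a network from which any nonzero network can be reached. This includes networks that are arbitrarily close to the empty one, which is the worst for everybody.

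\section{Accessibility: Definition and Counter-examples}\label{sec:counter}

\begin{definition}[Accessibility]
Full stability is \emph{accessible} in $\Gamma$ if $R(x)$ contains a fully stable network for every $x\in\X$.
\end{definition}

Theorem~\ref{thm:chaos} does not give accessibility directly. A group of saturated agents may refuse all dealings with the others, and the rest of the hypergraph need not contain a lever. The theorem also excludes externalities. Before turning to positive results, we show that accessibility can fail in two nearby models.

\subsection{Link with the Dynamics of Matching Theory}

A \emph{fractional matching problem} is a game satisfying \as{L} and \as{NE}. When a blocking edge is satisfied in matching theory, an agent drops only what exceeds their budget, starting with their worst edges. The following definition expresses this rule for hypergraphs. It allows steps of any size.

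\begin{definition}[Frugal deviation]
In a fractional matching problem, a $C$-deviation $x\to y$ is \emph{frugal} if, for every edge $D$ with $y_D<x_D$, some agent $i\in C\cap D$ is saturated at $y$ and has no edge of positive weight at $y$ whose coefficient in $u_i$ is smaller than that of $D$.
\end{definition}

\begin{theorem}\label{thm:frugal}
There exist a fractional matching problem satisfying \as{M}, on a hypergraph with $32$ edges, and a nonempty compact set $Z\subseteq\X$, such that $Z$ contains no fully stable network and no frugal deviation leaves $Z$.
\end{theorem}

\begin{proof}[Sketch of proof]
The edges form four groups arranged in a cycle, and $Z$ is the set of networks in which some group is nearly full. A nearly full group can be displaced only by its successor, and only once the successor is nearly full itself. Hence $Z$ is invariant. At a fully stable network, a nearly full group would force its successor to be nearly full, whereas opposite groups cannot both be. The full proof is in Appendix~\ref{app:frugal}.
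\end{proof}

Since stable matchings are fully stable \cite{CFL}, the Roth--Vande Vate theorem does not extend to hypergraphic fractional matching with general budgets, even asymptotically. Nevertheless, Theorem~\ref{thm:access} below shows that full stability is accessible in this very game.

\subsection{Non-linear Payoffs with Positive Externalities}

\begin{theorem}\label{thm:pe}
There exists a network game on a bipartite graph, satisfying \as{C0}, \as{M}, \as{JQ} and \as{PE}, that has a fully stable network and a network $x$ such that $\K(x)$ contains no fully stable network.
\end{theorem}

\begin{proof}
Take two disjoint paths with two edges each. All capacities and budgets equal $1$. The center $k\in\{1,2\}$ of each path has weights $p_k$ and $q_k$. Put
\[
\sigma_k=p_k-q_k,\qquad T=p_1+q_1+p_2+q_2,\qquad \psi=T+\max(p_1,q_1)+\max(p_2,q_2)-\tfrac72 .
\]
The centers have payoffs $u_1=2T+\sigma_1\sigma_2$ and $u_2=2T-\sigma_1\sigma_2$. The leaf of an edge $C$ has payoff $\psi+x_C\max(\psi,0)$. All payoffs are continuous and strictly increasing in all four weights. Each center is affine in their own weights and each leaf has a single edge, so \as{JQ} holds. The network with all weights equal to $1/2$ is fully stable, because neither center can gain.

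Let $Z=\{x\in\X:\psi(x)\ge0\}$, which is nonempty and compact. A deviation from a point of $Z$ gives some leaf a positive payoff, so it ends in $Z$. It remains to show that every $x\in Z$ admits a deviation.

If a center is not saturated, a small raise is a deviation. Otherwise $\psi=(|\sigma_1|+|\sigma_2|-1)/2$. Suppose that center $k$ gains by moving their whole budget to one edge $C$. This raises $x_C$ and does not lower $\psi$, and it raises $\psi$ if $|\sigma_k|<1$. So the leaf of $C$ gains too, provided that $\psi(x)>0$ or $|\sigma_k|<1$.

If $\psi(x)>0$, then $\sigma_1,\sigma_2\ne0$. The optimal choices $\sigma_1=\operatorname{sgn}\sigma_2$ and $\sigma_2=-\operatorname{sgn}\sigma_1$ are incompatible, so one center has such a move. If $\psi(x)=0$, take $k$ with $|\sigma_k|\le1/2$. Then $\sigma_{3-k}\neq0$, so center $k$ has such a move.
\end{proof}

\section{Accessibility: Positive Results}\label{sec:access}

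We now state the second main result.

\begin{theorem}\label{thm:access}
Let $\Gamma$ be a network game satisfying \as{C0} and \as{M}. Suppose that either
\begin{enumerate}
\item[(a)] $\Gamma$ satisfies \as{JQ}, \as{NE} and \as{O}, or
\item[(b)] $\Gamma$ satisfies \as{L} and \as{PE}, on an arbitrary hypergraph.
\end{enumerate}
Then from every network there is a finite improving path to a fully stable network.
\end{theorem}

\subsection{The Connected Case with an Interior Starting Point}

We first need fully stable networks to exist. The existence theorems of \cite{AF,CFL} do not cover non-separable payoffs with budgets, so Appendix~\ref{app:exist} gives a short proof by Brouwer's theorem. It is in the spirit of the use of Sperner's lemma by Kir\'aly and Pap \cite{KP}.

\begin{lemma}\label{lem:exist}
A network game satisfying \as{C0}, \as{M}, \as{JQ} and \as{PE} has a fully stable network.
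\end{lemma}

\begin{proposition}\label{prop:conn}
Under the hypotheses of Theorem~\ref{thm:access}, let $\E$ be connected and let $x$ be interior. Then there is a fully stable network $z\neq0$ such that $\lambda z\in\K(x)$ for all $\lambda<1$ close to $1$.
\end{proposition}

\begin{proof}[Sketch of proof]
Either all networks can be approached, and Lemma~\ref{lem:exist} applies, or some function increases with every deviation, and we maximize it. In case (a), the second alternative occurs on stars, where the function is the payoff of the center. In case (b), the improving directions generate a convex cone. If this cone is not the whole space, a supporting hyperplane provides a linear function of the required kind. The full proof is in Appendix~\ref{app:conn}.
\end{proof}

\subsection{The General Case}

The idea is to stabilize the loose part of a network. If another edge then blocks, we let it deviate just before the stabilization is complete, which enlarges the loose part.

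\begin{proof}[Proof of Theorem~\ref{thm:access}]
Given $x$, choose $y\in R(x)$ with as many loose edges as possible, and let $A=L(y)$. By Lemma~\ref{lem:spread} and maximality:
\begin{enumerate}
\item[(i)] if $y'\in R(y)$ and $A\subseteq L(y')$, then $y'$ admits no $C$-deviation with $C\notin A$;
\item[(ii)] every edge outside $A$ that meets an edge of $A$ has weight $0$ at $y$.
\end{enumerate}
If $A$ is empty, then $y$ is fully stable by (i). Otherwise, let $A_1,\dots,A_m$ be the connected components of $A$. Let $\Gamma_k$ be the game with edge set $A_k$, played by the members of these edges, with all other weights fixed as in $y$. By (ii), these agents spend nothing outside $A_k$, so they keep their budgets. The restriction of $y$ to $A_k$ is interior for $\Gamma_k$.

The game $\Gamma_k$ satisfies the hypotheses of the theorem. Only \as{O} needs a check. Suppose that $i$ plays in $\Gamma_k$ and that $\{i\}\in\E\setminus A$. This edge has weight $0$ by (ii), and $i$ is not saturated, so it can be raised. This contradicts (i). Hence $\{i\}\in A_k$ whenever $\{i\}\in\E$.

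Consider a network that agrees with $y$ outside $A$, and let $C\in A_k$. By (ii), a $C$-deviation from it changes only edges of $A_k$. By \as{NE} or \as{L}, its profitability does not depend on the weights in the other components. So these deviations are exactly the $C$-deviations of $\Gamma_k$, and the components can be treated independently.

Let $z^k$ be given by Proposition~\ref{prop:conn} in $\Gamma_k$. For $\lambda\in(0,1]$, let $z(\lambda)$ be the network equal to $\lambda z^k$ on each $A_k$ and to $y$ outside $A$. Put $z=z(1)$. By Lemma~\ref{lem:land}, applied in each $\Gamma_k$, we have $z\in R(y)\subseteq R(x)$.

Suppose that $z$ admits a $C$-deviation. Then $C\notin A$, because each $z^k$ is fully stable in $\Gamma_k$. By Lemma~\ref{lem:open}(1), for $\lambda<1$ close to $1$, all networks near $z(\lambda)$ admit a $C$-deviation. By Proposition~\ref{prop:conn}, $R(y)$ contains networks arbitrarily close to $z(\lambda)$ that agree with $y$ outside $A$. At such a network, no edge of $A$ is at capacity and no member of such an edge is saturated. Raising the edges of $A$ slightly, we obtain $y'\in R(y)$ with $A\subseteq L(y')$ that admits a $C$-deviation. This contradicts (i). Hence $z$ is fully stable.
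\end{proof}

A myopic stable set \cite{DHSS} is a minimal closed set that no deviation leaves and that meets $\K(x)$ for every $x$. The set of fully stable networks is closed by Lemma~\ref{lem:open}(1). Under the hypotheses of Theorem~\ref{thm:access}, it is therefore the unique myopic stable set.

The conclusion is very different without \as{JQ}. The triangle game of \cite[Theorem~4.6]{CFL} satisfies \as{C0}, \as{M} and \as{NE}, and has no fully stable network. By Theorem~\ref{thm:chaos}, all its nonzero networks can be reached from one another, so its myopic stable set is the whole of $\X$.

Finally, monotonicity can be removed for separable payoffs.

\begin{corollary}\label{cor:peaks}
Full stability is accessible in the following games, which need not satisfy \as{M}:
\begin{enumerate}
\item games on a graph with payoffs $u_i(x)=\sum_{C\ni i}u_{i,C}(x_C)$, where each $u_{i,C}$ is continuous and concave and has a unique maximizer on $[0,\alpha_C]$;
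\item games on any hypergraph that satisfy \as{L} and \as{PE}, and in which each agent has nonzero coefficients on their own edges.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases, each member of an edge $C$ has a unique preferred weight for $C$. Let $\alpha'_C$ be the smallest of these weights. If $x_C>\alpha'_C$, a member who prefers $\alpha'_C$ gains by lowering $x_C$ to it. So we can reach a network of the game $\Gamma'$ with capacities $\alpha'$, from which edges of capacity $0$ are deleted. This game satisfies the hypotheses of Theorem~\ref{thm:access}, and its deviations are deviations of $\Gamma$. Hence we can reach a network $z$ that is fully stable in $\Gamma'$ (take $z=0$ if no edge remains).

Let $z\to y$ be a deviation of $\Gamma$. Nobody gains from lowering a weight of $z$, and some member of $C$ loses from raising $C$ when $z_C=\alpha'_C$. So this is a $C$-deviation with $z_C<\alpha'_C$. By concavity, $z\to z+t(y-z)$ is then a deviation of $\Gamma'$ for small $t>0$, a contradiction.
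\end{proof}

\section{Discussion}\label{sec:disc}

Both main theorems rest on the freedom to give up more than a budget requires. It makes fully stable networks fragile in Theorem~\ref{thm:chaos}, and it makes them reachable in Theorem~\ref{thm:access}. Theorem~\ref{thm:frugal} shows that on hypergraphs one cannot remove this freedom and keep accessibility.

One cell of Figure~\ref{fig:table} remains open: non-linear payoffs without externalities, on hypergraphs that violate \as{O}. There, edges may share several agents and no lever need exist, while the cone of improving directions varies with the network. Concave payoffs that are neither monotone nor separable are not covered either.

Finally, our theorems assert that suitable paths exist. They give no bound on the length of these paths. Since the set of networks is infinite, they also do not imply that randomly chosen deviations converge. It would be interesting to know which rules for choosing deviations do.

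\appendix
\section{Omitted Proofs}

\subsection{Proofs of Lemmas \ref{lem:open}, \ref{lem:spread} and \ref{lem:land}}\label{app:lemmas}

\paragraph{Lemma \ref{lem:open}.}
Let $x\to y$ be a $C$-deviation, so that $y_C>x_C$, and let $x^n\in\X$ converge to $x$. Set $y^n_C=y_C$. Set $y^n_D=\min(y_D,x^n_D)$ for the other edges $D$ meeting $C$, and $y^n_D=x^n_D$ for the remaining edges. Then $y^n$ converges to $y$. At $y^n$, the load of a member of $C$ is at most their load at $y$, and the load of any other agent is at most their load at $x^n$. So $y^n\in\X$, and by continuity $x^n\to y^n$ is a $C$-deviation for large $n$. This proves (1).

If $\K(x)$ meets an open set $U$, then some improving path from $x$ ends in $U$. Applying the construction above to each of its steps proves (2).

For (3), let $U$ be an open set meeting $\K(y)$. By (2), $R(y')$ meets $U$ for all $y'$ near $y$, and we may take $y'\in R(x)$. So $R(x)$ meets $U$. \qed

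\paragraph{Lemma \ref{lem:spread}.}
Take a $C$-deviation $x\to y$. First lower $y_C$ slightly, so that $x_C<y_C<\alpha_C$ and no member of $C$ is saturated. Then, for each edge $D\ne C$ that meets $C$ and has $x_D>0$, perturb $y_D$ so that it lies in $(0,x_D)$. If these changes are small enough, the members of $C$ still gain and are not saturated. The load of any other agent is at most their load at $x$, and it is strictly smaller if they belong to one of these edges $D$. So we have a $C$-deviation after which $C$ and all these edges $D$ are loose. An edge of $L(x)$ disjoint from $C$ keeps its weight, and the loads of its members do not increase, so it stays loose. \qed

\paragraph{Lemma \ref{lem:land}.}
Let $S$ be the support of $z$. By connectedness, the other edges can be listed as $D_1,\dots,D_m$ so that each $D_k$ meets some $C_k\in S\cup\{D_1,\dots,D_{k-1}\}$. We construct open neighborhoods $U_0,\dots,U_m$ of $\lambda z$ such that $z\in R(w)$ for every $w\in U_k$ that vanishes on $D_{k+1},\dots,D_m$. This suffices, since $R(x)$ meets $U_m$.

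By \eqref{eq:up}, we can take $U_0=\{w\in\X:w_C<z_C\text{ for all }C\in S\}$. Given $U_{k-1}$, choose $\eta>0$ such that $v=\lambda z+\eta e_{C_k}$ lies in $U_{k-1}$ and satisfies all capacity and budget constraints strictly. For $w\in\X$, let $w'$ be obtained from $w$ by raising $C_k$ by $\eta$ and setting $D_k$ to $0$. As $w$ tends to $\lambda z$, the vector $w'$ tends to $v$, and all members of $C_k$ strictly prefer $v$ to $\lambda z$. So for $w$ in some open neighborhood $U_k$ of $\lambda z$, the move $w\to w'$ is a $C_k$-deviation and $w'\in U_{k-1}$. If $w$ vanishes on $D_{k+1},\dots,D_m$, then $w'$ vanishes on $D_k,\dots,D_m$, and $z\in R(w')\subseteq R(w)$. \qed

\subsection{Proof of Theorem \ref{thm:frugal}}\label{app:frugal}

There are eight \emph{blocks} $H_j$, $j\in\mathbb{Z}_8$, each consisting of four edges of capacity $1$. For $k\in\mathbb{Z}_4$, the \emph{group} $G_k$ is the union of the two blocks $H_j$ with $j\equiv k \pmod 4$. We describe each agent by the edges they belong to. For every edge $C\in H_j\subseteq G_k$, there are:
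\begin{itemize}
\item one agent of \emph{type I}, with budget $8$, who belongs to $C$ and to the eight edges of $G_{k+1}$;
\item for each pair of distinct edges of $H_{j-2}$, one agent of \emph{type II}, with budget $2$, who belongs to $C$ and to these two edges.
\end{itemize}
We call $C$ the \emph{minor} edge of these agents, and their other edges \emph{major}. Payoffs are linear without externalities, with coefficient $1$ on the minor edge and arbitrary coefficients larger than $1$ on the major edges. Each budget equals the agent's number of major edges. The agents of type II ensure that distinct edges are distinct sets of agents.

Let $S_k(x)$ be the total weight of $G_k$, and let $m_j(x)$ be the total weight of the two heaviest edges of $H_j$. A nonnegative vector $x$ is feasible if and only if, for all $C\in H_j\subseteq G_k$,
\begin{equation}\label{eq:target}
x_C\le t_C(x):=\min\{1,\ 8-S_{k+1}(x),\ 2-m_{j-2}(x)\}.
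\end{equation}
Define $Z=\{x\in\X:\max_kS_k(x)\ge7\}$. This set is compact, and it contains the network equal to $1$ on $G_0$ and to $0$ elsewhere. If $S_k(x)\ge7$, then each block of $G_k$ has total weight at least $3$, so
\begin{equation}\label{eq:heavy}
m_j(x)\ge3/2\quad\text{for both blocks }H_j\subseteq G_k.
\end{equation}

\paragraph{Step 1. No frugal deviation leaves $Z$.}
Let $x\to y$ be a frugal $C$-deviation with $C\in H_j\subseteq G_l$. Let $D$ be an edge with $y_D<x_D$, and let $i\in C\cap D$ be an agent given by the definition of frugality. If $D$ were major for $i$, the minor edge of $i$ would have weight $0$ at $y$. Since $y_D<1$, agent $i$ would not be saturated. Hence $D$ is minor and $C$ is major for $i$. In particular, all lowered edges lie in $G_{l-1}\cup H_{j+2}$.

Let $S_k(x)\ge7$. If no edge of $G_k$ is lowered, then $y\in Z$. Otherwise take $D\in G_k$ and $i$ as above. If $i$ has type I, then $S_{k+1}(y)=8-y_D>7$, so $y\in Z$.

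Suppose that $i$ has type II. Then $G_k=H_{j+2}\cup H_{j-2}$. No edge of $H_{j-2}$ is lowered, so $m_{j-2}(y)\ge3/2$ by \eqref{eq:heavy}. By \eqref{eq:target}, every edge of $H_j$ has weight at most $1/2$ at $y$. The load of $i$ is then at most $y_D+1<2$, which contradicts saturation.

\paragraph{Step 2. A fully stable network satisfies $x_C=t_C(x)$ for all $C$.}
Suppose that $x_C<t_C(x)$, where $C\in H_j\subseteq G_k$. No agent with minor edge $C$ is saturated. A saturated agent with major edge $C$ has a minor edge of positive weight, because $x_C<1$. Raise $C$ by a small $\varepsilon>0$, and lower each of these minor edges by $\varepsilon$. The resulting network is feasible.

The lowered edges lie in $G_{k-1}\cup H_{j+2}$. The major edges of the members of $C$ lie in $G_k\cup G_{k+1}\cup H_{j-2}$, so none of them is lowered. Thus each member of $C$ either gains $\varepsilon$ of their minor edge and loses nothing, or gains $\varepsilon$ of a major edge and loses at most $\varepsilon$ of their minor edge. This is a $C$-deviation.

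\paragraph{Step 3. The set $Z$ contains no fully stable network.}
Let $x$ be fully stable with $S_k\ge7$. By \eqref{eq:target} and \eqref{eq:heavy}, every edge of $G_{k+2}$ has weight at most $1/2$, so $S_{k+2}\le4$. By Step 2, every edge of $G_k$ therefore has weight $\min\{1,8-S_{k+1}\}$.

Suppose that $S_{k+1}\le7$. Then all edges of $G_k$ have weight $1$, and \eqref{eq:target} forces $x$ to vanish on $G_{k-1}\cup G_{k+2}$. Hence $t_C(x)=1$ on $G_{k+1}$, and Step 2 gives $S_{k+1}=8$, a contradiction.

So $S_k\ge7$ implies $S_{k+1}>7$. Applying this twice gives $S_{k+2}>7$, which contradicts $S_{k+2}\le4$. \qed

\subsection{Proof of Lemma \ref{lem:exist}}\label{app:exist}

Suppose that no network is fully stable. By Lemma~\ref{lem:open}(1), the sets $O_C$ of networks admitting a $C$-deviation form an open cover of $\X$. Let $\Delta$ be the unit simplex of $\mathbb{R}^\E$. A partition of unity gives a continuous map $\varphi:\X\to\Delta$ such that $\varphi_C(x)>0$ only if $x\in O_C$. For $\mu\in\Delta$, let $r(\mu)$ be the largest multiple of $\mu$ that lies in $\X$. The map $r$ is continuous, so Brouwer's theorem gives $\mu=\varphi(r(\mu))$. Put $x=r(\mu)$.

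Every edge $C$ in the support of $x$ admits a $C$-deviation, so it is below capacity. By the definition of $r$, some agent $i$ is then saturated. Let $S$ be the set of edges of $i$ with positive weight. For $C\in S$, take a $C$-deviation $x\to y$ and put $d^C=y^i-x^i$. This vector vanishes outside $S$, and we regard it as an element of $\mathbb{R}^S$. It satisfies
\[
d^C_D\le0\ \text{ for }D\ne C,\qquad \sum_{D\in S}d^C_D\le0,\qquad u_i(x^i+d^C,x^{-i})\ge u_i(y)>u_i(x).
\]
The second property holds because $i$ is saturated, and the third follows from \as{PE}.

By \as{JQ}, every $d$ in the convex hull of the $d^C$ satisfies $u_i(x^i+d,x^{-i})>u_i(x)$. By \as{M}, this hull is disjoint from the nonpositive orthant. Strict separation gives $p\in\mathbb{R}^S_+$ with $p\cdot d^C>0$ for all $C\in S$. But if $C$ minimizes $p_C$ over $S$, then $p\cdot d^C\le p_C\sum_Dd^C_D\le0$, a contradiction. \qed

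\subsection{Proof of Proposition \ref{prop:conn}}\label{app:conn}

The network $0$ is never fully stable, so the condition $z\ne0$ is automatic. By Lemma~\ref{lem:lever}, there are three cases.

\paragraph{Case 1: hypothesis (a), with a lever.}
Theorem~\ref{thm:chaos} gives $\K(x)=\X$, and Lemma~\ref{lem:exist} provides $z$.

\paragraph{Case 2: hypothesis (a), on a star.}
Let $i$ be the center, and let $z$ maximize $u_i$ on $\X$. Every deviation must benefit $i$, so $z$ is fully stable. Moreover $u_i(z)>u_i(x)$, since $x$ is interior. Define
\[
Q=\{w\text{ interior}:u_i(w)\ge u_i(x)\},\qquad \Lambda=\{w\in Q:u_i(w)=u_i(x)\}.
\]
The set $Q$ is convex by \as{JQ}. For $w\in Q$, there is a unique $s(w)\in(0,1]$ with $s(w)w\in\Lambda$, and $s$ is continuous by \as{C0} and \as{M}. So $\Lambda$ is a continuous image of $Q$, and it is connected.

Suppose that $w,w'\in\Lambda$ are distinct and differ in at most two coordinates. By \as{M}, we have $w'_C>w_C$ and $w'_D<w_D$ for some edges $C$ and $D$. No member of $C$ other than $i$ belongs to $D$. Hence $w\to w'+\varepsilon e_C$ is a $C$-deviation for small $\varepsilon>0$, and $w'\in\K(w)$.

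Now fix an edge $C$ and a point $w\in\Lambda$. Choose a small $\eta>0$, and then a small open box $V$ around $(w_D)_{D\ne C}$. For each $v\in V$, the payoff $u_i$ is below $u_i(x)$ at $(w_C-\eta,v)$ and above it at $(w_C+\eta,v)$. So there is exactly one point of $\Lambda$ over each $v\in V$, and these points form a neighborhood of $w$ in $\Lambda$. We can pass from any of them to any other by changing the coordinates of $v$ one at a time, and each such step changes at most two weights.

By Lemma~\ref{lem:open}(3), the relation ``$w'\in\K(w)$ and $w\in\K(w')$'' is an equivalence relation on $\Lambda$, and we have shown that its classes are open. Since $\Lambda$ is connected and contains $x$, we get $\Lambda\subseteq\K(x)$. Then $Q\subseteq\K(x)$ by \eqref{eq:up}. For $\lambda<1$ close to $1$, we have $u_i(\lambda z)>u_i(x)$, so $\lambda z$ lies in the closure of $Q$, and hence in $\K(x)$.

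\paragraph{Case 3: hypothesis (b).}
For each edge $C$, let $M_C$ be the set of $d\in\mathbb{R}^\E$ such that $d_C>0$, $d_D\le0$ for the other edges meeting $C$, $d_D=0$ for the edges disjoint from $C$, and $u_i(d)>0$ for all $i\in C$. Here $u_i$ is extended linearly to $\mathbb{R}^\E$. For $w,w'\in\X$, the move $w\to w'$ is a deviation if and only if $w'-w\in\bigcup_CM_C$. Let $M$ be the convex cone of finite sums of such vectors, including $0$. It contains $\mathbb{R}^\E_+$. We claim that, for every interior $v$,
\begin{equation}\label{eq:cone}
\K(v)=(v+\overline M)\cap\X.
\end{equation}

The inclusion from left to right is clear. For the converse, first let $w=v+d^1+\dots+d^k$ be interior, with each $d^l\in\bigcup_CM_C$. Starting from $v$, make the steps $d^1/n,\dots,d^k/n$, and repeat this round $n$ times. All intermediate points are within $O(1/n)$ of the segment $[v,w]$, which lies in the interior. They are therefore feasible for large $n$, and $w\in R(v)$. Next, let $w\in(v+\overline M)\cap\X$ be arbitrary. For $t\in(0,1)$, the point $v+t(w-v)$ is interior and lies in $v+\overline M$, so it is a limit of interior points of $v+M$. Letting $t$ tend to $1$ proves \eqref{eq:cone}.

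If $\overline M=\mathbb{R}^\E$, then $\K(x)=\X$, and Lemma~\ref{lem:exist} provides $z$.

Otherwise, there is $p\ne0$ with $p\cdot d\ge0$ on $\overline M$, and $p\ge0$ because $\mathbb{R}^\E_+\subseteq M$. If $p_D>0$ and $C\ne D$ meets $D$, then $e_C-\varepsilon e_D\in M_C$ for small $\varepsilon>0$, so $p_C>0$. By connectedness, all coordinates of $p$ are positive. If $d\in M_C$, then $d-\varepsilon e_C\in M_C$ for small $\varepsilon>0$, so $p\cdot d\ge\varepsilon p_C>0$. Thus every deviation strictly increases the function $w\mapsto p\cdot w$.

Let $\mathbf 1$ be the all-ones vector, and choose $\eta>0$ such that $x'=x+\eta\mathbf 1$ is interior. Let $z$ maximize $p\cdot w$ on the compact set $\K(x')$. No deviation leaves this set, so $z$ is fully stable. For $\lambda<1$ close to $1$,
\[
\lambda z-x=(z-x')+\big(\eta\mathbf 1-(1-\lambda)z\big)\in\overline M+\mathbb{R}^\E_+\subseteq\overline M .
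\]
By \eqref{eq:cone}, $\lambda z\in\K(x)$. \qed

\end{document}
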